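# The Optimal Hop Radius of Shortest Path Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shortest path message passing neural networks (SP-MPNNs) update a node by aggregating separately over the nodes at each distance $1,\dots,k$. Abboud, Dimitrov and Ceylan showed that, on graphs with $n$ nodes, radius $k=n-1$ gives these networks the combined power of the Weisfeiler–Leman test and the shortest path kernel. We show that the optimal radius is $n/3+O(1)$. With any $k\ge n/3+8$, a single network distinguishes every pair of connected graphs that an SP-MPNN of any radius and depth distinguishes. With $k\le n/3-3$, no network matches even the shortest path kernel, and each further hop adds power. We also show that any radius exceeding the largest diameter of a block suffices, whatever the size of the graph, and that this bound is exact.

## 1 Introduction

Message passing neural networks (MPNNs) exchange information along edges, and their power to distinguish graphs is that of the 1-dimensional Weisfeiler–Leman test (1-WL) [10, 12]. Abboud, Dimitrov and Ceylan [1] introduced SP-MPNNs, in which a node also hears directly from all nodes within a *radius* of $k$ hops. Their main theorem states that some SP-MPNN separates two graphs whenever 1-WL or the shortest path kernel (SP) [2] does. For graphs with at most $n$ nodes, their construction uses $k=n-1$ and $n+1$ layers.

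Later work described the two ends of the range of $k$. Every $k\ge2$ improves on 1-WL, and no $k$ exceeds 3-WL [5]. Unbounded radius corresponds to the shortest path distance Weisfeiler–Leman test (SPD-WL), which subsumes both 1-WL and SP [14]. These results do not say how large $k$ has to be. Depth carries information arbitrarily far, so a deep network of small radius might recover long distances that it never sees. On the other hand, a connected graph can have diameter $n-1$.

In this paper, we determine the required radius up to an additive constant. Our contributions are the following.

- We prove that radius $n/3+8$ gives the full power of unbounded radius (Theorem 1). This strengthens the main theorem of [1], and it matches SPD-WL [14] with about a third of the hops.
- We prove that radius $n/3-3$ does not suffice even for SP on planar graphs, and that the hierarchy in $k$ is strict up to that point (Theorem 2).
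- We give a bound that is independent of $n$. It suffices that $k$ exceed the diameter of every block of one of the two graphs (Theorem 3).

The proofs are in the appendix.

## 2 Shortest Path Message Passing and Stable Colorings

As in [1], graphs are finite, simple, undirected and connected, and nodes may carry features. We write $\rho(u,v)$ for distance, $N_t(u)=\{v:\rho(u,v)=t\}$ for the $t$-th *layer* around $u$, and $N_{\le t}(u)$ for the ball of radius $t$. An SP-MPNN of radius $k$ computes

$$\mathbf h_u^{(j+1)}=\mathsf{COM}\big(\mathbf h_u^{(j)},\mathsf{AGG}_{u,1},\dots,\mathsf{AGG}_{u,k}\big),$$

where $\mathsf{AGG}_{u,t}$ is a function of $\mathbf h_u^{(j)}$ and the multiset of states in $N_t(u)$. A *global readout* adds a function of the multiset of all states as a further argument. The final states are pooled by a permutation-invariant function. SP compares two graphs by the number of node pairs at each distance.

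Consider a joint coloring of the nodes of $G_1$ and $G_2$ in which nodes of equal color have equal features. We identify a color with its set of nodes. The coloring is **$k$-stable** if

1. every color has equally many nodes in $G_1$ and in $G_2$, and
2. for all colors $A,B$ and all $t\le k$, the number $|N_t(u)\cap B|$ is the same for every $u\in A$ in either graph.

We denote this number by $\sigma_t(A,B)$. The following proposition is the usual correspondence between networks and color refinement [5, 10, 12], in the form we need.

**Proposition 1.** *If $G_1,G_2$ have a $k$-stable coloring, then no SP-MPNN of radius $k$ distinguishes them, even with global readout. Conversely, for all $n,k$ and every finite feature set, there is an SP-MPNN $\mathcal M_{n,k}$ of radius $k$ and depth $n$ that distinguishes every pair of graphs with at most $n$ nodes that has no $k$-stable coloring.*

A coloring that is $k$-stable for all $k$ is a stable coloring of SPD-WL. If one exists, then neither 1-WL nor SP distinguishes the graphs.

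## 3 Expressive Power as a Function of the Radius

### 3.1 A Third of the Hops Suffice

**Theorem 1.** *Let $k\ge n/3+8$, and let $G_1,G_2$ have at most $n$ nodes. Every $k$-stable coloring of $G_1,G_2$ is $k'$-stable for all $k'$. Consequently, $\mathcal M_{n,k}(G_1)\neq\mathcal M_{n,k}(G_2)$ whenever the graphs are distinguished by 1-WL, by SP, by SPD-WL, or by an SP-MPNN of any radius and depth, with or without global readout.*

The constant $3$ enters as follows. If a node has something beyond distance $k$ and $n\le 3k-24$, then many of its layers have at most two nodes. These layers are small separators, and the network can see their sizes and colors. We show that the separators are isolated, form short chains, or form a ring around the graph. In each case, the distance counts up to $k$ determine those at $k+1$.

### 3.2 A Third of the Hops Are Needed

**Theorem 2.** *Let $2\le k\le n/3-3$. There are two planar graphs with $n$ nodes and constant features that are distinguished by SP and by an SP-MPNN of radius $k+1$ and depth one, but by no SP-MPNN of radius $k$, whatever its depth, even with global readout.*

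The graphs consist of three parallel paths with a gadget at each end. Each gadget orients the three paths cyclically. The two orientations agree in one graph and disagree in the other, and this first affects the distance counts at $k+1$.

For $n\ge15$, the least radius that subsumes 1-WL and SP on all $n$-node graphs therefore lies between $\lfloor n/3\rfloor-2$ and $\lceil n/3\rceil+8$. So does the least radius that subsumes SPD-WL. A Graphormer [13] with maximum distance $M$ is an SP-MPNN of radius $M-1$ with global readout [1, Proposition 1], so the lower bound also applies to Graphormers with $M\le n/3-2$.

### 3.3 Graphs with Small Blocks

A *block* is a maximal connected subgraph without a cut node of its own. In a molecular graph, for example, the blocks are the fused ring systems and the bonds outside rings.

**Theorem 3.** *Suppose that every block of $G_1$ has diameter less than $k$, and let $G_2$ be arbitrary. Then both conclusions of Theorem 1 hold, with no relation required between $k$ and $n$. For every $k\ge1$, this fails if blocks of diameter $k$ are allowed.*

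## 4 Related Work

The closest results are the expressiveness theorem of Abboud et al. [1] and the analyses of Feng et al. [5] and Zhang et al. [14]. Besides placing $k$-hop message passing between 1-WL and 3-WL, Feng et al. show that logarithmic radius separates almost all pairs of sparse regular graphs. Our bounds concern all pairs of graphs. Zhang et al. show that SPD-WL recognizes cut edges but not cut nodes. Theorem 3 does not require the network to recognize cut nodes.

Chen et al. [4] prove universality results for $k$-hop models on graphs with bounded cycle lengths, under separability assumptions. Flora et al. [6] show that spectral and walk encodings can lose power when truncated to linearly many terms. We are not aware of an earlier determination of the threshold for shortest path distances.

Our proof uses classical structure theory. That crossing 2-separators arrange themselves on a cycle goes back to Tutte [11]; see also [3]. We reprove the versions we need. Removing end blocks and analyzing 2-separators is also the strategy of Kiefer, Ponomarenko and Schweitzer [9] and of Kiefer and Neuen [8] for higher-dimensional Weisfeiler–Leman tests. Those tests color tuples of nodes and detect the separators. Here only nodes are colored, so we work with the separators that occur as layers. The counting facts about equitable partitions that we use are standard [7].

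## 5 Summary and Outlook

On $n$-node graphs, the power of SP-MPNNs grows with every hop until $n/3+O(1)$ and is constant from there on. On graphs with small blocks it saturates much earlier. We have not determined the additive constant, and our results concern what the networks can represent, not what training finds.

## A Proof of Proposition 1

Given a $k$-stable coloring, induction on depth shows that nodes of equal color have equal states. The two graphs then have the same multiset of states, so their readouts and outputs agree.

For the converse, let $c_0(u)$ be the feature of $u$. Let $c_{j+1}(u)$ consist of $c_j(u)$ and the multisets of $c_j$-values on $N_1(u),\dots,N_k(u)$. Only finitely many values occur on graphs with at most $n$ nodes. Sums of one-hot vectors encode the multisets, and any map on a finite set extends to a smooth function. Hence a network of depth $n$ can compute $c_n$ and output an injective code of its histogram.

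If two graphs receive the same output, then their histograms agree for each of $c_0,\dots,c_n$. Each $c_j$ thus takes at most $n$ values on the two graphs together. For some $j<n$, the colorings $c_j$ and $c_{j+1}$ induce the same partition, and this $c_j$ is $k$-stable. ∎

## B Proof of Theorem 1

We must show that a $k$-stable coloring is stable for every radius when $n\le 3k-24$. The hypothesis persists as $k$ grows, so it suffices to prove $(k+1)$-stability. The statement about networks then follows from Proposition 1.

### B.1 Conventions

Fix a $k$-stable coloring and put $\ell=k+1$. The graphs have the same order, which we may take to be $n$. We write $G$ for either graph and $|C|$ for the size of color $C$ in one graph. A set is *invariant* if it is a union of colors. Colors $C,C'$ are *adjacent* if $\sigma_1(C,C')>0$. Two nodes of the same graph are *far* if their distance exceeds $k$.

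A pair of colors $A,B$, possibly equal, is **settled** if $|N_\ell(u)\cap B|$ is constant over $u\in A$ and $|N_\ell(v)\cap A|$ is constant over $v\in B$, across both graphs. Our goal is to settle every pair. We use three consequences of stability throughout.

- Every walk from $x$ can be copied, color by color, from any node with the color of $x$. For invariant $Z$, the distance $\rho(x,Z)$ therefore depends only on the color $C$ of $x$, and we write $\rho(C,Z)$. The same holds for the length of a shortest walk to a given color whose inner nodes avoid $Z$.
- For $t\le k$, the numbers of $B$-nodes at distance $t$ and beyond distance $t$ from $u$ depend only on the color of $u$. If some $A$-node has a $B$-node at (or beyond) distance $t$, then every $B$-node has such an $A$-node.
- Hence $A,B$ is settled if all of its far pairs have distance $\ell$, or if none has.

### B.2 Removing Cut Nodes

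An *end block* is a block containing exactly one cut node of the graph. Its *depth* is the largest distance from that cut node to a node of the block. The next lemma makes no assumption on $n$.

**Lemma 1.** *Suppose that $G_1$ has a cut node, and that one of its end blocks of least depth has diameter less than $k$. Then there is a nonempty invariant set $X$ with two properties.*

1. *Every pair of colors with a member in $X$ is settled.*
2. *In both graphs, each component of $G[X]$ has exactly one neighbor outside $X$.*

*In particular, deleting $X$ leaves connected graphs, preserves the remaining distances, and preserves $k$-stability.*

*Proof.* Let the block be $K\cup\{z\}$, with cut node $z\notin K$ and depth $r<k$. Another end block has depth at least $r$, so some node outside $K$ has distance $r$ from $z$. Thus $N_{\le r}(x)\subsetneq N_{\le r}(z)$ for every $x\in K$, and the color $W$ of $z$ does not occur in $K$.

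Let $X$ be the union of the colors that occur in $K$, and write $d(x)=\rho(x,W)$. By stability, all neighbors of $X$-nodes lie in $X\cup W$, and each $x\in X$ has a unique nearest $W$-node $\omega(x)$, at distance $d(x)\le r$.

Let $X_1=\{x\in X:d(x)=1\}$. For $x\in K$, the $X_1$-nodes within distance $d(x)+1\le k$ of $x$ are exactly the $X$-neighbors of $z$. For any $x\in X$, the $X$-neighbors of $\omega(x)$ lie within distance $d(x)+1$. By counting, no other $X_1$-node does.

Now let $y\in X$ be adjacent to $x\in X$. The $X_1$-node on a shortest path from $y$ to $\omega(y)$ is within distance $d(y)\le d(x)+1$ of $x$. It is therefore adjacent to $\omega(x)$, and $\omega(y)=\omega(x)$. A $W$-neighbor of $x$ equals $\omega(x)$ by uniqueness. So each fiber $\omega^{-1}(w)$ attaches to the rest of the graph only at $w$, which proves (2).

Next, for $x\in X$ and any node $y$, we claim that

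$$\rho(x,y)\ge k\quad\Longrightarrow\quad\rho(x,y)\ge d(x)+d(y).$$

Otherwise, the node $y'$ at distance $k$ from $x$ on a shortest path to $y$ satisfies $d(y')>k-d(x)$. A node $x_0\in K$ with the color of $x$ then has a node $y_0$ with the color of $y'$ at distance $k$. This $y_0$ lies outside the block. Hence $k=d(x_0)+\rho(z,y_0)\ge d(x)+d(y')>k$, a contradiction.

Let $A\subseteq X$ and $B$ be colors, with $a=\rho(A,W)\ge1$ and $b=\rho(B,W)$. If $a+b>\ell$, the claim shows that no pair in $A\times B$ has distance $\ell$. If $a+b\le\ell$, then for $x\in A$ and $y\in B$,

$$\rho(x,y)\le\ell\iff\rho(\omega(x),y)\le\ell-a .$$

Indeed, both sides hold if $y$ is in the fiber of $x$, and otherwise every path from $x$ to $y$ passes through $\omega(x)$. Every fiber contains $\sigma_a(W,A)$ nodes of $A$, and $\ell-a\le k$. So $|N_{\le\ell}(x)\cap B|$ and $|N_{\le\ell}(y)\cap A|$ are constant, which proves (1). ∎

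If $n\le3k-24$, the diameter hypothesis of Lemma 1 is automatic. An end block of diameter at least $k$ is 2-connected, so it has at least $2k$ nodes, and its depth is at least $k/2$. If it has least depth, then another end block has depth at least $k/2$ and hence at least $k$ nodes. This forces $n\ge3k-1$.

By induction on $n$, and by symmetry between the graphs, **we may assume that both graphs are 2-connected**. Graphs with at most two nodes have no far pairs.

### B.3 Components with Two Neighbors

**Lemma 2.** *Let $Z$ be invariant and let $C$ be a color outside $Z$. Suppose that, in both graphs, every $x\in C$ lies in a component $K(x)$ of $G-Z$ with exactly two neighbors, called the* gates *of $x$.*

*(a) There are $p,q\in\{1,2,\dots,\infty\}$, and for each $x\in C$ an ordering $(g,g')$ of its gates, such that the colors of $g$ and $g'$ do not depend on $x$, and*

$$\rho(z,x)\le\min\{\rho(z,g)+p,\ \rho(z,g')+q\}\qquad\text{for all }z\notin K(x).\tag{1}$$

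*Equality holds if the gates have different colors, or if $\rho(z,x)\le k$, or if $\rho(z,x)=\ell$ and $z$ is not a gate.*

*(b) If the gates have the same color and $\rho(C,Z)\le k$, then $g$ is a nearest gate and $p=\rho(x,g)$. Moreover, $q=\rho(x,g')$ if this distance is at most $k$ and less than $p+\rho(g,g')$, and $q=\infty$ otherwise.*

*(c) Let each $x\in C$ give weight $1$ to $(g,g')$. If the gates have the same color and $p=q$, let it instead give weight $1/2$ to each ordering. Suppose that $Y$ is a gate color, and that each $Y$-node lies in at most one unordered gate pair of $C$. Then it lies in exactly one, and every ordered gate pair with the prescribed colors has weight $|C|/|Y|$.*

*Proof.* Copying walks shows that the set of gate colors does not depend on $x$. If there are two gate colors, let $p$ and $q$ be the lengths of shortest paths from $x$ to the gates with inner nodes in $K(x)$. These do not depend on $x$, and (1) is an equality.

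Suppose that both gates have color $Y$. If $\rho(C,Z)>k$, take $p=q=\infty$; the equality cases cannot occur. Otherwise, define $g,p,q$ for each $x$ as in (b). Then $p=\rho(C,Z)$. Treating balls of negative radius as empty, we have

$$N_{\le t}(x)\cap Y=\big(N_{\le t-p}(g)\cup N_{\le t-\rho(x,g')}(g')\big)\cap Y .$$

If $\rho(x,g')=p+\rho(g,g')$, the second ball lies in the first. If not, it first contributes a new node, namely $g'$, at $t=\rho(x,g')$. Thus $q$ is the least $t\le k$ with $|N_{\le t}(x)\cap Y|>|N_{\le t-p}(g)\cap Y|$, or $\infty$ if there is none. By stability, $q$ does not depend on $x$.

In the equality cases, a shortest path from $z$ to $x$ passes through a gate within distance $k$ of $x$. If that gate is $g'$ and $q=\infty$, then some shortest path also passes through $g$. This proves (a) and (b).

For (c), copying walks shows that every $Y$-node is a gate and that $X=\bigcup_{x\in C}K(x)$ is invariant. Consider the subgraph formed by the edges between $X$ and $X\cup Y$. Each of its components $F$ consists of the $Y$-nodes of one gate pair and all sets $K(x)$ with that pair. Double counting the edges between two colors shows that $|F\cap D|/|D|$ is the same for all colors $D$ occurring in $F$. Hence $|F\cap C|=|F\cap Y|\,|C|/|Y|$.

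This proves (c) unless the gates have the same color and $p<q$. In that case, each $C$-node has a unique nearest $Y$-node, and each ordered pair has weight $\sigma_p(Y,C)=|C|/|Y|$. ∎

### B.4 Thin Layers

Fix colors $A,B$ that have a far pair, since other pairs of colors are already settled. Every node of $A\cup B$ has a far node. By 2-connectivity, each of its layers $1,\dots,k$ has at least two nodes. Call a radius in $\{1,\dots,k\}$ *thin* for a color if the corresponding layer has exactly two nodes.

Let $\tau_A$ and $\tau_B$ be the numbers of thin radii, and assume by symmetry that $\tau_A\le\tau_B$. Counting a node, its layers and one far node gives $n\ge3k-\tau_A+2$. Hence $\tau_A\ge26$.

Take the twenty largest thin radii $s$ of $B$. Each satisfies $s\ge\tau_A-19\ge7$. Discard $s$ if either of the following holds:

- $s$ is the least distance between two $B$-nodes;
- for $v\in B$, the layer $N_s(v)$ meets $A$ and exactly one $A$-node lies beyond it.

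Each rule discards at most one radius. At least eighteen remain, and we call them *good*.

For a good radius $s$ and $v\in B$, put

$$I_v=N_{\le s-1}(v),\qquad S_v=N_s(v),\qquad O_v=V(G)\setminus N_{\le s}(v),\qquad Z=Z_s=\bigcup_{v\in B}S_v .$$

The set $Z$ is invariant and consists of one or two colors. The number of nodes of each color in $I_v$, $S_v$ and $O_v$ does not depend on $v$.

Call $v\in B$ *remote* from $u\in A$ if $\rho(u,v)\ge k-1$.

**Lemma 3.** *If $v$ and $v'$ are remote from $u$, then $I_v\cap I_{v'}\ne\emptyset$.*

*Proof.* Each of the two sets has at least $2s-1$ nodes, all at distance at least $k-s$ from $u$. At least $1+3(k-s-1)-\tau_A$ nodes are closer than that to $u$; this bound is trivial when $s=k$. If the sets were disjoint, we would get $n\ge3k+s-\tau_A-4\ge3k-23$. ∎

A *cut* is a set $S$ of two nodes, together with a partition of the other nodes into two nonempty *sides* with no edge between them. Thus $S_v$ is a cut with sides $I_v$ and $O_v$. By 2-connectivity, each component of $G-S$ is adjacent to both nodes of $S$. A cut $S'$ *crosses* $S$ if it meets both sides of $S$.

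**Lemma 4.** *(a) Crossing is symmetric, and the sides of crossing cuts are connected.*

*(b) If $S'$ meets a side $P$ of $S$, and both sides of $S'$ have at least $|P|$ nodes, then $S'$ crosses $S$.*

*Proof.* (a) If $S'$ crosses $S$, then each component of $G-S'$ links the two sides of $S$, so it contains a node of $S$. There are therefore exactly two components, with one node of $S$ in each.

(b) Otherwise $S'$ avoids the other side $Q$ of $S$. The connected set $Q\cup(S\setminus S')$ then lies in one side of $S'$. The other side of $S'$ lies in $P\setminus S'$ and is too small. ∎

Each good radius has one of three types, which is the same for all $v$ in both graphs.

- **Type 1.** A side of $S_v$ avoids $Z$.
- **Type 2.** Both sides meet $Z$, but some color of $Z$ avoids a side.
- **Type 3.** Every color of $Z$ meets both sides.

We show that a single good radius of type 1 or 2 settles $A,B$. We then treat the case in which all good radii have type 3.

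### B.5 Type 1

Suppose that $O_v\cap Z=\emptyset$. Every far pair $(u,v)\in A\times B$ has distance $s+\rho(u,S_v)=s+\rho(A,Z)$. So $A,B$ is settled.

Suppose that $I_v\cap Z=\emptyset$. Then each $I_v$ is a component of $G-Z$. By Lemma 3, all nodes $v$ remote from $u\in A$ have the same sets $I_v$ and $S_v$. One of them is far from $u$. Hence all of them are far, at the common distance $s+\rho(u,S_v)$.

This distance is $\ell$ exactly when $N_k(u)$ contains a node whose color is adjacent to $B$, since the $B$-neighbors of such a node are remote. The condition does not depend on $u$, so $A,B$ is settled.

### B.6 Type 2

Here $Z$ consists of two colors $W$ and $Y$. There is a choice of side, either $P_v=I_v$ for all $v$ or $P_v=O_v$ for all $v$, such that $P_v$ avoids $W$ and meets $Y$.

**Lemma 5.** *Let $\Gamma$ be a component of $G-W$ that meets $Y$. It contains exactly two $Y$-nodes $y_1,y_2$ and has exactly two neighbors $w_1,w_2$. It contains exactly two distinct sets $P_v$, say $P_1$ and $P_2$. They satisfy $\Gamma=P_1\cup P_2$ and $y_i\in P_i$, and the cut of $P_i$ is $\{w_i,y_{3-i}\}$.*

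*The components of $\Gamma-Y$ in $P_1\cap P_2$ have gates $\{y_1,y_2\}$. The other components of $\Gamma-Y$ in $P_i$ have gates $\{w_i,y_i\}$.*

*Proof.* The smaller side of each $S_v$ contains a node of some $S_{v'}$. By Lemma 4, every $S_v$ is crossed, and every $P_v$ is connected. Write $S_v=\{w_v,y_v\}$ with $w_v\in W$ and $y_v\in Y$. If $y_v\in\Gamma$, then $P_v$ is a component of $\Gamma-y_v$.

For two such cuts, we have

$$y_{v'}\in P_v\quad\Longrightarrow\quad y_v\in P_{v'}\ \text{ and }\ P_v\cup P_{v'}=\Gamma.\tag{2}$$

Indeed, the connected set $\Gamma\setminus P_v$ lies in one component of $\Gamma-y_{v'}$. All other components are proper subsets of $P_v$. Since $|P_{v'}|=|P_v|$, the first component is $P_{v'}$.

Take a cut $\{w,y\}$ with $y\in\Gamma$ and side $P$, and a cut $\{w',y'\}$ with side $P'$ that crosses it. Then $y'\in P$ and $w'\ne w$. By (2), $\Gamma=P\cup P'$, and its neighbors are $w$ and $w'$.

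Suppose that $P$ contains another $Y$-node $y''$, belonging to a cut $\{w'',y''\}$ with side $P''$. Since $P\cup P''=\Gamma$, we have $w''=w'$. So $P'\cup P''$ is not adjacent to $w$ and differs from $\Gamma$. By (2), $y''\notin P'$ and $y'\notin P''$. But $P'\cup\{y'\}$ is connected, avoids $y''$, and contains $y\in P''$. It therefore lies in $P''$, a contradiction.

Hence $P\cap Y=\{y'\}$, and likewise $P'\cap Y=\{y\}$. Each $P_v\subseteq\Gamma$ is the component of $\Gamma-y_v$ containing the other $Y$-node, so it is $P$ or $P'$. The gates can now be read off from the neighbors of $P$ and $P'$, as each component has at least two neighbors. ∎

Lemma 2 thus applies to every color in $\Gamma\setminus Y$, including part (c). Each $P_i$ equals $P_v$ for exactly $\sigma_s(Y,B)$ nodes $v$.

#### The case $P_v=O_v$

Every $A$-node lies in some $O_v$, so $A\ne W$. The second discarding rule gives $A\ne Y$. Let $O_v=P_1$. Then $\rho(v,w_1)=\rho(v,y_2)=s$. Since $y_1$ is the only $Y$-node beyond distance $s$, the distance $\rho(v,y_1)$ either is the same for all $v$ or exceeds $k$ for all $v$.

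A node $x\in A$ has distance $\ell$ from $v$ exactly when its gates are $\{w_1,y_1\}$ or $\{y_1,y_2\}$ and the right side of (1), with $z=v$, equals $\ell$. A term with $\rho(v,y_1)>k$ exceeds $\ell$ and can be ignored. The condition therefore depends only on which of $w_1,y_1,y_2$ form the ordered gate pair of $x$.

By Lemma 2(c), $|N_\ell(v)\cap A|$ is constant. Since each $P_i$ arises from equally many $v$, the number $|N_\ell(x)\cap B|$ is constant too. So $A,B$ is settled.

#### The case $P_v=I_v$

Here $\rho(B,W)=s$, and the first discarding rule gives $B\ne Y$. The set $B\cap\Gamma$ splits into two *clusters* $B_i=\{v:I_v=P_i\}$, each of size $\sigma_s(Y,B)$. If $u\in P_i$, then all of $B_i$ is within distance $s-1\le k-1$ of $u$. If $u\notin P_i$, then all nodes of $B_i$ have the same distance from $u$.

By Lemma 3, the nodes remote from $u\in A$ lie in a single component $\Gamma$. Our notation below refers to that component. The $B$-nodes far from $u$ form $f\in\{1,2\}$ clusters, and $f$ does not depend on $u$.

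**Claim.** *If $B\subseteq N_{\le\ell}(u)$ for one $u\in A$, then all far pairs in $A\times B$ have distance $\ell$.*

*Proof.* It suffices to find a color $C$ adjacent to $B$ with $C\subseteq N_{\le k}(u)$, because this inclusion passes to every node of $A$. Each $C$-node has a $B$-neighbor. So we need only check the $C$-nodes adjacent to a cluster at distance at least $k$ from $u$. There are two possibilities for the gates of $B$.

*(i) The gates are $\{y_1,y_2\}$.* Let $M=(P_1\cap P_2)\cup\{y_1,y_2\}$. This set contains all neighbors of $B_1\cup B_2$. It lies within distance $s$ of both clusters, so $u\notin M$. For $v\in B_i$ we have $\rho(v,y_i)=p<s=\rho(v,y_{3-i})$, where $p=\rho(B,Y)$.

Put $\alpha_i=\rho(u,y_i)$, numbered so that $\alpha_1\le\alpha_2$. The clusters are at distances

$$D_1=\alpha_1+p\ \le\ D_2=\min\{\alpha_2+p,\ \alpha_1+s\}=\ell .$$

If $\alpha_2+p=\ell$, choose $C$ adjacent to $B$ with $\rho(C,Y)=p-1$. Every $C$-node in $M$ is then within distance $\alpha_2+p-1=k$ of $u$.

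Otherwise $\alpha_1+s=\ell<\alpha_2+p$, and so $s<p+\rho(y_1,y_2)$. If $s=p+1$, then $D_1=k$ and $f=1$. For every node of $A$ we then have $D_2\le D_1+1\le\ell$, which proves the claim directly.

If $s\ge p+2$, choose a neighbor $z$ of a node of $B_2$ with $\rho(z,y_1)=s-1$. Since $|\rho(z,y_2)-p|\le1$,

$$\rho(z,y_2)\le s-1<\rho(z,y_2)+\rho(y_1,y_2).$$

Thus $z\notin Y$, and by Lemma 2(b) its color $C$ has $q=s-1$. Every $C$-node in $M$ is within distance $s-1$ of both gates, and hence within distance $\alpha_1+s-1=k$ of $u$.

*(ii) The gates of $B_i$ are $\{w_i,y_i\}$.* All neighbors of $B_i$ lie in $L_i=P_i\setminus P_{3-i}$, because $s\ge2$. If $u\notin P_i$, then by (1) the nodes of any one color in $L_i$ are equidistant from $u$.

If $u\in\Gamma$, number so that $u\in P_1$. Then $B_1$ is within distance $k-1$ of $u$, and $B_2$ is at distance $\ell$.

If $u\notin\Gamma$, number so that $\rho(u,w_1)\le\rho(u,w_2)$. A shortest path from $y_i$ to $W$ cannot pass through the other $Y$-node, so $\rho(y_i,w_i)=\rho(Y,W)$. Hence

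$$\rho(u,y_1)\le\rho(u,w_1)+\rho(Y,W)\le\rho(u,y_2).$$

By (1), each color is at least as close to $u$ in $L_1$ as in $L_2$. Again $B_2$ is at distance $\ell$.

In both situations, the color of the last inner node on a shortest path from $u$ to $B_2$ serves as $C$. ∎

We may now assume that no $u\in A$ has $B\subseteq N_{\le\ell}(u)$. If $f=1$, then no far pair has distance $\ell$, and we are done.

Let $f=2$. Then $u\notin\Gamma$, and every remote node is far. Number so that $\rho(u,w_1)\le\rho(u,w_2)$. The cluster $B_1$ is at distance $\rho(u,w_1)+s$. The cluster $B_2$ is no closer, so it lies beyond distance $\ell$.

As in B.5, $B_1$ is at distance $\ell$ exactly when $N_k(u)$ contains a node whose color is adjacent to $B$. If this fails, it fails for all $u$, and we are done. Otherwise $|N_\ell(u)\cap B|=\sigma_s(Y,B)$ for all $u\in A$.

For the other count, fix a color $C$ adjacent to $B$ with $\rho(C,W)=s-1$. Given $v\in B$, choose a neighbor $z\in C$. Its nearest $W$-node is the one in $S_v$. If $\rho(u,v)=\ell$, then $v\in B_1$, and so $\rho(u,z)=k$. Conversely, if $\rho(u,z)=k$, then $v$ is remote, hence far, and so $\rho(u,v)=\ell$. Thus $|N_\ell(v)\cap A|=\sigma_k(C,A)$, and $A,B$ is settled.

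### B.7 Type 3

Assume that all good radii have type 3. Let $J$ be the union of their sets $Z_s$, and call its nodes *joints*. This set is invariant and has at least $36$ nodes in each graph. In this section, "cut" means a cut $S_v$ of some good radius.

**Lemma 6.** *The joints of each graph have a cyclic order in which two joints are consecutive exactly when they are linked by a path with no inner joint. No cut consists of consecutive joints. Every component of $G-J$ has exactly two neighbors, and they are consecutive.*

*Proof.* Choose a good radius $s_0$ and a kind of side, inner or outer, of least size. Denote these sides by $P_v$. By Lemma 4(b), any cut that meets $P_v$ crosses $S_v$. Since $s_0$ has type 3, each node of $Z_{s_0}$ lies in some $P_v$.

Take a connected component $\mathcal C$ of the crossing relation on the cuts of radius $s_0$. Let $U$ be the union of the sides $P_v$ with $S_v\in\mathcal C$. A node of such an $S_v$ lies in some $P_{v'}$, and then $S_{v'}\in\mathcal C$. So $U$ has no outside neighbor, and $U=V(G)$. Every cut therefore crosses a member of $\mathcal C$. Hence every cut is crossed, and the crossing relation on all cuts is connected.

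By 2-connectivity, some cycle $R$ meets both sides of one cut. If $R$ meets both sides of $S$, it contains $S$, and so it meets both sides of every cut crossing $S$. Thus $R$ contains $J$ and meets both sides of every cut. The two arcs of $R-S$ lie in different sides of $S$, so two cuts cross exactly when they alternate on $R$. Order $J$ along $R$. Since every cut is crossed, none consists of consecutive joints.

Suppose that nonconsecutive joints $a,b$ are linked by a path with no inner joint. Then no cut alternates with $\{a,b\}$. In particular, $\{a,b\}$ is not a cut. Each cut thus lies in exactly one of the two closed arcs between $a$ and $b$, and crossing cuts lie in the same arc. By connectivity, all cuts lie in one arc. This is impossible, since both open arcs contain joints. The last assertion follows from 2-connectivity and $|J|\ge4$. ∎

We call this cyclic order the *ring*.

#### The joints have at least three colors

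The color of a joint determines the colors of its two ring neighbors, as an unordered pair. For colors other than its own, this follows by copying walks. A joint of color $W$ has a ring neighbor of color $W$ exactly when it is adjacent to a $W$-node, or to a component of $G-J$ whose gates both have color $W$. This property is also preserved by copying walks.

The two rings have the same length. Hence any two ordered pairs of consecutive joints with the same colors, in either graph, are related by a color-preserving isomorphism of rings.

In every consecutive pair, one member has two differently colored ring neighbors, since otherwise the ring would use at most two colors. Each joint of that member's color lies in exactly one consecutive pair with the given two colors. It follows that the colors determine whether a consecutive pair is adjacent. It also follows that Lemma 2(c) applies to every color $C$ outside $J$. So $C$ is spread with equal weight over all ordered consecutive pairs having its gate colors.

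Give a consecutive pair length $1$ if it is adjacent. Otherwise, give it the minimum of $p+q$ over all colors with these gate colors, where $p,q$ come from Lemma 2. This length depends only on the colors of the pair, and it is at least their distance.

The length equals the distance if the two joints are linked by a shortest path of length at most $k$ with no inner joint. To see this, apply (1) to an inner node $x$ of the path, taking $z$ to be each gate in turn. This gives $p=\rho(g,x)$ and $q=\rho(g',x)$. Consequently, the weighted ring distance $\Delta$ satisfies $\Delta\ge\rho$ on $J$, with equality whenever $\rho\le k$.

Regard a joint as having both gates equal to itself, with $p=q=0$. Two non-joints $u\in A$ and $v\in B$ with the same gate pair are not far, since otherwise that pair would have to be the cut $S_v$. For all other $u\in A$ and $v\in B$, let

$$\tilde\rho(u,v)=\min\{p^*+\Delta(g^*,g^{**})+p^{**}\},$$

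where $(g^*,p^*)$ ranges over $(g,p)$ and $(g',q)$ for $u$, and $(g^{**},p^{**})$ does the same for $v$. Clearly $\tilde\rho\ge\rho$.

If $\rho(u,v)\le\ell$, then a shortest path contains a joint within distance $k$ of both ends. When the distance is $\ell$, take a node of $S_v$. Applying (1) at that joint gives $\tilde\rho(u,v)=\rho(u,v)$. Thus $\rho(u,v)=\ell$ exactly when $\tilde\rho(u,v)$ is defined and equals $\ell$.

Color-preserving isomorphisms of rings preserve $\Delta$ and the weights of the ordered gate pairs. They also act transitively on the ordered gate pairs of each color. Both counts at distance $\ell$ are therefore constant, and $A,B$ is settled.

#### The joints have at most two colors

Some joint color $W$ has $m\ge18$ nodes in each graph. Restrict the ring to $W$. A *bead* consists of two consecutive $W$-nodes and the components of $G-W$ with these gates. The beads cover all nodes and edges. Put

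$$\beta=2n/m\le n/9<k/3 .$$

*Beads are small.* Each node has at most two nearest $W$-nodes. Suppose that some node had distance $k$ from $W$. By copying walks, every $w\in W$ would be a nearest $W$-node of at least $k$ nodes. This gives $n\ge mk/2$, which is impossible.

Now let each node divide one unit of mass equally among its nearest $W$-nodes. All these distances are less than $k$, so by stability each $W$-node receives $n/m$. The mass of a bead goes to its two ends. Hence a bead has at most $\beta$ nodes.

*Gaps are periodic.* The *gap* of a bead is the distance between its ends inside the bead. Place $W$ on a circle using these gaps, and let $\Lambda\le n$ be the circumference. Distances between $W$-nodes are then distances on the circle.

Let $a$ be the least gap in the two graphs. By stability, either every $W$-node borders two gaps of length $a$, or every $W$-node borders exactly one. In the first case, put $a'=a$. In the second case, let $a'$ be the least of the other gaps. Then $a'<\beta<k$, so every $W$-node has a $W$-node at distance $a'$. This must be its other ring neighbor, since nonconsecutive $W$-nodes have distance at least $a+a'$.

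In both graphs, the gaps therefore alternate between $a$ and $a'$. Put $T=a+a'$. Rotation by $T$ preserves $W$, and $\Lambda=mT/2$. In particular, $T\le\beta$.

*Coordinates.* Let $x$ lie in a bead with ends $w,w'$ and gap $\delta$. Let $\alpha,\alpha'$ be its distances to $w,w'$ inside the bead. Define its *height* by $h(x)=(\alpha+\alpha'-\delta)/2$. Define its *position* $\theta(x)$ as the point on the arc from $w$ to $w'$ at distance $\alpha-h(x)\in[0,\delta]$ from $w$.

Writing $\|\cdot\|$ for distance on the circle, we have

$$\rho(x,y)=h(x)+h(y)+\|\theta(x)-\theta(y)\|\tag{3}$$

unless $x$ and $y$ are inner nodes of the same bead. This holds because a path leaves a bead through one of its ends.

By 2-connectivity, an inner node has paths to the two ends of its bead that share only that node. So $\alpha+\alpha'<\beta$ and $h<\beta/2$. It follows that for two nodes of the same bead, both sides of (3) are less than $\beta$.

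The four smallest distances from $x$ to $W$ are attained by two $W$-nodes on each side of $\theta(x)$. Each is at most $h(x)+T<k$, and their sum is $4h(x)+2T$. By stability, height depends only on color. Write $h_A$ and $h_B$ for the heights of $A$ and $B$.

*Positions are periodic.* In one graph, let $\mu(\xi)$ be the number of $B$-nodes at position $\xi$. For $w\in W$ and $0<t\le2T$, we have $t<\Lambda/2$ and $h_B+t<k$. By (3) and stability,

$$\mu(w+t)+\mu(w-t)=c(t)$$

for a function $c$ that does not depend on $w$.

Write an arbitrary position as $\xi=w+t$ with $0<t\le T$. Applying the identity at $w$ and at $w+T$ gives

$$\mu(\xi+2T)-\mu(\xi)=c(t+T)-c(t).$$

The same $t$ serves for $\xi+2T,\ \xi+4T,\dots$, so the values of $\mu$ at these points form an arithmetic progression. It is bounded and hence constant. Thus $\mu$ has period $2T$.

*Counting at distance $\ell$.* Put $H=h_A+h_B$. A far pair exists, so (3) gives $\ell\le H+\Lambda/2$. If equality holds, then all far pairs have distance $\ell$, and $A,B$ is settled.

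Otherwise, every integer $t$ with $\beta\le t\le\ell$ satisfies $0<t-H<\Lambda/2$. For such $t$ and $u\in A$, equation (3) gives

$$|N_t(u)\cap B|=\mu\big(\theta(u)+t-H\big)+\mu\big(\theta(u)-t+H\big),$$

since nodes in the bead of $u$ contribute to neither side. We have $\beta\le\ell-2T\le k$. Periodicity now gives $|N_\ell(u)\cap B|=\sigma_{\ell-2T}(A,B)$. The same argument applies with $A$ and $B$ exchanged, so $A,B$ is settled.

Every pair of colors is settled. The coloring is therefore $(k+1)$-stable, and Theorem 1 follows. ∎

## C Proof of Theorem 2

We construct graphs $G_{+1}$ and $G_{-1}$ on $n\ge3k+9$ nodes that have a $k$-stable coloring but different numbers of pairs at distance $k+1$.

**Construction.** Take three disjoint paths $w_i^0w_i^1\cdots w_i^{k-2}$, indexed by $i\in\mathbb Z_3$. To form $G_\varepsilon$, add the following.

- On the left, add nodes $a_i$ and $x_i$, both adjacent to $w_i^0$. Add the edges $a_ix_{i+1}$ and the triangle $x_0x_1x_2$.
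- On the right, add nodes $b_i$ and $y_i$, both adjacent to $w_i^{k-2}$. Add the edges $b_iy_{i+\varepsilon}$ and the triangle $y_0y_1y_2$.

This uses $3k+9$ nodes. Any remaining nodes form a padding path whose first node is adjacent to $x_0,x_1,x_2$. Each gadget, with the three path ends, is a 9-cycle with an inscribed triangle. The graphs are therefore planar.

Color each node by its name with the index $i$ omitted, and give each padding node its own color. The shift $i\mapsto i+1$ is an automorphism. So within each graph, all distance counts are constant on each color.

**Pairs on one side.** A shortest route through either gadget between two different path ends has length $3$. Hence distances between nodes outside the right gadget do not depend on $\varepsilon$. On the three paths together with the right gadget, the map $i\mapsto-i$ from $G_{+1}$ to $G_{-1}$ preserves colors and distances. The distance from a padding node to a node of the right gadget depends neither on that node's index nor on $\varepsilon$.

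**Pairs across the paths.** The distances from $a_i$ to the left ends of paths $i,i+1,i+2$ are $1,2,3$. The distances from $b_j$ to the right ends of paths $j,j+\varepsilon,j-\varepsilon$ are $1,2,3$. For $x_i$ and $y_j$, the corresponding distances are $1,2,2$.

A route between the gadgets traverses one of the three paths. Gadget nodes on opposite sides thus have distance $k$ if their indices agree, and at least $k+1$ otherwise. This shows that the coloring is $k$-stable.

For different indices, the distance is exactly $k+1$ if one of the nodes is an $x_i$ or a $y_j$. Finally, $\rho(a_i,b_j)=k+1$ exactly when $j-i\in\{1,-\varepsilon\}$. There are six such pairs in $G_{+1}$ and three in $G_{-1}$.

Hence SP distinguishes the graphs, as does the depth-one network that outputs $\sum_u|N_{k+1}(u)|$. By Proposition 1, no network of radius $k$ does. ∎

## D Proof of Theorem 3

We must show that a $k$-stable coloring is stable for every radius when all blocks of $G_1$ have diameter less than $k$. As before, it suffices to prove $(k+1)$-stability. We use induction on the number of nodes.

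If $G_1$ has no cut node, it has no far pair. By stability, neither has $G_2$, and there is nothing to prove. Otherwise, Lemma 1 settles all pairs of colors with a member in $X$. The graph $G_1-X$ is a single node or a union of blocks of $G_1$, so induction settles the remaining pairs.

For sharpness, we use a standard pair of 1-WL-equivalent graphs; see, for example, [14]. Let $G_1$ consist of two cycles of length $2k+1$ joined by an edge. Its blocks have diameter at most $k$. Let $G_2$ be a cycle of length $4k+2$ with a chord between two opposite nodes.

Coloring each node by its distance to the nearest node of degree three is 1-stable. Both graphs have girth at least $2k+1$. For $t\le k$, the nodes at distance $t$ from $u$ therefore correspond bijectively to the non-backtracking walks of length $t$ from $u$. The number of such walks with a given color sequence is determined by the numbers $\sigma_1$. So the coloring is $k$-stable.

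However, $G_1$ has four pairs at distance $2k+1$, and $G_2$ has two. Thus SP distinguishes the graphs, while no SP-MPNN of radius $k$ does. ∎
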